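# The Asymptotically Optimal Load for Rebalancing Cyclic Storage after a Well-Spread Removal of a Constant Fraction of the Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic database places $K$ equal segments of a file on a ring of $K$ nodes, each segment on $r$ consecutive nodes. When nodes are removed, the survivors broadcast to one another until they again form a cyclic database with replication factor $r$. Vaishya, Chandramouli, Kale and Krishnan studied this problem for one removed node.

We find the asymptotically optimal load when a fraction $p\in(0,1)$ of the nodes is removed at once. We assume that the survivors keep their ring order and that the removed nodes are well spread. This covers evenly spaced removals if $r\to\infty$ and, with high probability, random removals if $r/\log K\to\infty$. If $r/K\to\rho$, $\lambda=1/(1-p)$ and $m=\lceil\lambda\rceil-1$, the optimal broadcast length, as a fraction of the file size, tends to
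$$1-\max\left\{\rho+\frac{1-\lambda\rho}{m+1},\ \frac{\lambda-1}{m(2\lambda-m-1)}\right\}.$$
A linear scheme with file size $O(K^2r\log K)$ attains this limit. The converse allows nonlinear codes and arbitrary assignments of bits to the new segments. Under the same removals, allowing any target with replication factor $r$ improves the asymptotic load by a factor of at most $17/16$. It gives no asymptotic improvement if $p\le 1/2$ or $\lambda$ is an integer.

## I. Introduction

A replicated storage system that loses nodes must restore the missing copies and even out the storage among the survivors. Krishnan, Lalitha and Natarajan [2] formulated this *data rebalancing* task as a broadcast problem. They found the optimal load for one removed or added node, using a placement that needs a very large file. Random placements were treated in [3].

Vaishya *et al.* [1] turned to the much simpler *cyclic* placement, and required the database to be cyclic again after rebalancing. For one removed node, their XOR-based scheme has load of order $\min(r,K-r)$ segments and file size cubic in $K$. They ask whether index coding techniques beyond clique covers can lower rebalancing loads.

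We study the same model when $t\approx pK$ nodes leave together, as when a cluster is scaled down. Repeating the scheme of [1] once per node costs on the order of $tr$ segments, unless the survivors end up storing nearly the whole file. Broadcasting the entire file uncoded costs $K$ segments. We determine the best possible coefficient of $K$ for well-spread removals.

The answer depends on the arithmetic of $p$. For $r=o(K)$, it equals $1/2$ for all $0<p\le1/2$. It equals the removed fraction $p$ at $p=1/2,2/3,3/4,\dots$, and is strictly larger than $p$ elsewhere. Between these points we attain it with a banded code. For $p>2/3$, clique covers save nothing at all over uncoded transmission.

Section II gives the model and the main result, Theorem 1. Section III constructs the scheme, and Section IV proves the lower bounds. Section V gives numerical values, and Section VI lists what remains open.

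*Notation:* An *arc* $[u,u+\ell)$ of $\mathbb Z_K$ is the set $\{u,\dots,u+\ell-1\}$, where $\ell\le K$. We also write $(k-\ell,k]$ for $\{k-\ell+1,\dots,k\}$. The same notation is used for intervals of integers.

### A. Relationship to Other Problems with Side Information

Once the demands are fixed, rebalancing is an embedded index coding problem [4]. Apart from [1], the closest work we know is that of Sasi, Aggarwal and Rajan [5]. Their users hold consecutive messages, and their codes let every user decode everything, as in cooperative data exchange [6]. Index coding with consecutive side information and prescribed symmetric demands is solved in [7]. In decentralized pliable index coding [8] the demands are free, but the requirement is imposed on each receiver. Here it is imposed on each bit, which must reach an arc of a given length.

We borrow several ideas. Extending part of a segment to the left and part to the right comes from [1]. Chains of XORs between regularly spaced subsegments appear in [5]. Broadcasting the syndrome of a locally recoverable code is the duality of [9], [10]. We choose generic coefficients as in matrix completion [11], and our second code has the band shape of a tail-biting convolutional code [12]. The converse builds on the acyclic subgraph bound [13], [14], which [1] also uses, and on Shearer's lemma [15]. We do not use the converse results of [1].

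## II. Rebalancing Cyclic Databases after Multiple Removals

The file consists of segments $W_i$, $i\in\mathbb Z_K$, of $T$ bits each. Segment $W_i$ is stored on the nodes $[i,i+r)$. After $t$ nodes are removed, a set $U$ of $n=K-t\ge r$ survivors remains. We assume that every segment has a surviving copy.

**Definition 1.** In a *rebalancing scheme*, each survivor broadcasts a fixed-length function of its contents. Each survivor must then recover its target contents, without error, from the broadcasts and its old contents. The *load* is the number of broadcast bits divided by $T$.

A *cyclic target* partitions the bits of the file into $n$ equal segments, one for each survivor. Each is stored on that survivor and the next $r-1$ survivors around the ring. Let $L^*_{\rm cyc}$ be the infimum of the load over all $T$, all cyclic targets and all schemes. Let $L^*_{\rm any}$ be the infimum when the target need only store each bit on at least $r$ survivors.

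For $t=1$, rebalancing to a cyclic target is the problem of [1]. Clearly $L^*_{\rm any}\le L^*_{\rm cyc}$.

**Definition 2.** Let $q=n/K$. The *discrepancy* of the removal is
$$\Delta=\max\big\{\,\big||A\cap U|-q|A|\big| : A\text{ is an arc with }|A|\le r\,\big\}.$$
A sequence of removals is *well spread* if $\Delta/r\to0$.

For $\lambda>1$ and $0\le\rho\le1/\lambda$, put $m=\lceil\lambda\rceil-1$ and
$$\gamma_1=\rho+\frac{1-\lambda\rho}{m+1},\qquad \gamma_2=\frac{\lambda-1}{m(2\lambda-m-1)},\qquad \Gamma(\rho,\lambda)=\max(\gamma_1,\gamma_2).$$

**Theorem 1.** *Consider a well-spread sequence of removals with $r/K\to\rho$ and $t/K\to p\in(0,1)$. Let $\lambda=1/(1-p)$. Then*
$$\frac{L^*_{\rm cyc}}{K}\longrightarrow 1-\Gamma(\rho,\lambda).\tag{1}$$
*Moreover:*

1. *The limit is attained by linear schemes with $T=O(Kr\log K)$, where the constant depends on $p$.*
2. *We have $\limsup L^*_{\rm cyc}/L^*_{\rm any}\le17/16$. If $p\le1/2$ or $\lambda$ is an integer, this ratio tends to $1$.*

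For $p\le1/2$, the limit in (1) simplifies to
$$\frac{1-\rho}{2}+\frac{\rho p}{2(1-p)}.\tag{2}$$

**Remark 1 (Well-spread removals).** Arcs of one node show that $\Delta\ge1/2$, so the hypothesis forces $r\to\infty$. The evenly spaced set $U=\{k:\lfloor q(k+1)\rfloor>\lfloor qk\rfloor\}$ has $\Delta<1$, so for this set $r\to\infty$ is also sufficient.

If $U$ is a uniformly random $n$-subset, Hoeffding's inequality [16] bounds the probability of a deviation above $x$ on a given arc by $2e^{-2x^2/r}$. Hence $\Delta\le\sqrt{2r\ln K}$ with probability at least $1-2K^{-2}$. Thus (1) holds in probability when $r/\log K\to\infty$.

**Remark 2 (Comparison with existing techniques).** A scheme that gives every survivor the whole file has load at least $K-r$. The limit (1) is strictly below $1-\rho$ whenever $\lambda\rho<1$.

Now consider clique-cover schemes, such as those of [1]. In these, each demanded bit is read from a single XOR by cancelling stored bits. Suppose each bit has at most $a\le r/3$ surviving copies, as eventually happens in Theorem 1 if $p>2/3$. Each bit then needs at least $2a$ deliveries. An XOR of $j\ge2$ bits serves only nodes that hold $j-1$ of them, so it makes at most $ja/(j-1)\le2a$ deliveries. There must therefore be at least as many such XORs as there are bits not sent uncoded, and the load is at least $K$.

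The following elementary facts are proved in the Appendix.

**Claim 1.** *The function $\Gamma$ is continuous on its domain, and equals $1/\lambda$ when $\lambda$ is an integer. For $\lambda>2$, we have $1-\Gamma\le\frac{17}{16}(1-1/\lambda)$.*

We will also need $\Gamma$ at integer parameters. For integers $1\le a<R\le n$, write
$$R=ma+b,\qquad 1\le b\le a.$$
The two terms of $\Gamma(a/n,R/a)$ are then
$$\gamma_1=\frac1n\left(a+\frac{n-R}{m+1}\right)=\frac{n+a-b}{(m+1)n},\qquad \gamma_2=\frac{R-a}{m(R-a+b)}.\tag{3}$$

## III. Proof of Theorem 1: The Rebalancing Scheme

### A. Intuition for the Scheme

After a well-spread removal, $r$ consecutive survivors span about $\lambda r$ of the original positions. The main task is therefore to *widen* the arc on which each bit is known by a factor of about $\lambda$. We first solve this problem on the original ring, widening from length $a$ to length $R$.

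Cut each segment into $M$ symbols of a field $\mathbb F$. Let $O_k$ be the set of the $Ma$ symbols of the segments $W_i$ with $i\in(k-a,k]$. Give each symbol an *offset* $e\in\{0,\dots,R-a\}$, using the same multiset of offsets in every segment.

A symbol of $W_i$ with offset $e$ has *anchor* $u=i-e$, and is to become known on $[u,u+R)$. Every anchor has exactly $M$ symbols. The *depth* of a symbol in $O_k$ is $k-u$. Each occurrence of $e$ in the multiset of offsets contributes to $O_k$ one symbol at each depth in $[e,e+a)$.

If $R=ja$, we can use the offsets $0,a,\dots,(j-1)a$ and broadcast the $j-1$ consecutive differences of the symbols of each anchor. Any node holding one of these symbols learns all $j$, and the load is $K(1-1/j)$.

If $a$ does not divide $R$, rounding $R/a$ up leaves some side information unused. To use it, we broadcast the syndrome of the file with respect to a linear code generated by a set of *parameters*. Each parameter saves one transmission. We arrange that every node has exactly as many parameters to solve for as it has stored symbols.

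### B. Example

Let $a=2$, $R=5$ and $K\ge9$. Rounding up gives load $2K/3$.

Instead take $M=8$, and use the offsets $0,1,2,3$ with multiplicities $3,1,1,3$. Then $O_k$ has $3,4,2,4,3$ symbols at depths $0,\dots,4$. Arrange $3K$ parameters in a circle. The symbols of one anchor depend on four consecutive parameters, and this window moves by three from one anchor to the next.

The five anchors that node $k$ must decode involve 16 parameters, through the windows
$$[0,4),\ [3,7),\ [6,10),\ [9,13),\ [12,16).$$
Depth by depth, its 16 stored symbols can be matched to the parameters
$$[0,3),\ [3,7),\ [7,9),\ [9,13),\ [13,16).$$
The overlaps let depths 1 and 3 make up for the shortage at depth 2. By Lemma 1 below, this matching yields a scheme of load $(8K-3K)/8=5K/8$.

### C. The Widening Codes

**Theorem 2.** *Let $1\le a<R\le K$ and $|\mathbb F|>K$. There exist $M\le mR$, a multiset of $M$ offsets, and*
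$$KM\big(1-\Gamma(a/K,R/a)\big)$$
*linear combinations of the symbols, with two properties:*

1. *Each combination involves only $O_k\cup O_{k+1}$, for some $k$.*
2. *For each $k$, the combinations and $O_k$ determine all symbols with anchor in $(k-R,k]$.*

**Lemma 1.** *Fix the offsets, and let $|\mathbb F|>K$. Let $P$ be a set of parameters, each $j\in P$ having a nonempty arc $Q_j$, and put $P_k=\{j:k\in Q_j\}$. Suppose some symbol–parameter pairs are declared allowed, so that:*

*(a) if a symbol with anchor $u$ is allowed with $j$, then $[u,u+R)\subseteq Q_j$;*

*(b) for each $k$, the allowed pairs contain a perfect matching between $O_k$ and $P_k$.*

*Then there are $KM-|P|$ combinations with the two properties in Theorem 2.*

*Proof:* Form a $KM\times|P|$ matrix $\Phi$ with distinct indeterminates at the allowed pairs and zeros elsewhere. By (a), the rows in $O_k$ are supported on the columns $P_k$. By (b), the square submatrix on $O_k\times P_k$ has a nonzero determinant. The product of these $K$ determinants has degree at most $K$ in each indeterminate. We can therefore fix values in $\mathbb F$ for which it is nonzero.

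The restriction of $\Phi z$ to $O_k$ now determines $(z_j)_{j\in P_k}$, and is determined by it. In particular, the code $\mathcal C=\{\Phi z\}$ has dimension $|P|$.

We claim that $\mathcal C^\perp$ is spanned by its vectors that are supported on one of the sets $O_k\cup O_{k+1}$. Let $\omega$ be orthogonal to all such vectors. Then for each $k$ there is $z^k$ with $\omega=\Phi z^k$ on $O_k\cup O_{k+1}$. Comparing on $O_k$ gives $z^{k-1}_j=z^k_j$ whenever $k\in Q_j$. Since $Q_j$ is an arc, $z_j^k$ has a single value $z_j$ for all $k\in Q_j$. Hence $\Phi z=\Phi z^k=\omega$ on every $O_k$, so $\omega\in\mathcal C$. This proves the claim.

Take as our combinations a basis of $\mathcal C^\perp$ made of such vectors. Two files with the same combinations and the same values on $O_k$ differ by a codeword $\Phi z$ with $z_j=0$ for all $j\in P_k$. By (a), they agree on every symbol whose anchor $u$ satisfies $k\in[u,u+R)$. ∎

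*Proof of Theorem 2:* We use (3) with $n=K$. It suffices to satisfy Lemma 1 with $|P|=KM\max(\gamma_1,\gamma_2)$.

**Code 1, used if $\gamma_1\ge\gamma_2$.** Take $M=m+1$ and the offsets $0,a,\dots,(m-1)a$ and $R-a$. For each $u\in\mathbb Z_K$, introduce a parameter with arc $[u,u+R)$, allowed with the symbols of anchor $u$. Add $a-b$ global parameters, whose arc is the whole ring and which are allowed with all symbols. Condition (a) holds.

The intervals $[e,e+a)$ cover $[0,R)$, so $O_k$ has a symbol at every depth. Match one symbol at depth $y$ to the parameter of anchor $k-y$. Match the other $(m+1)a-R=a-b$ symbols to the global parameters. Thus (b) holds, and $|P|=K+a-b=KM\gamma_1$.

**Code 2, used if $\gamma_2>\gamma_1$.** By (3), this case has $m\ge2$ and $b<a$. Put
$$E=R-a,\qquad M=m(E+b),\qquad c=b(a-b).$$
Then $\gamma_2=E/M$, and
$$Ma=(R-b)(E+b)=RE+c.\tag{4}$$
Also $E/M>\gamma_1\ge a/K$, so $Ma<KE$.

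For each $i=0,\dots,m-1$, use the offset $ia$ with multiplicity $E-ia$, and the offset $ia+b$ with multiplicity $ia+b$. These multiplicities sum to $M$.

Let $P=\mathbb Z_{KE}$, so that $|P|=KM\gamma_2$. A symbol with anchor $u$ is allowed with the parameters $-uE+[0,E+c)$. Let $Q_j$ be the image in $\mathbb Z_K$ of the nonempty integer interval $\{k:0\le j+kE<Ma\}$. Then $P_k=-kE+[0,Ma)$, a set of $Ma$ distinct parameters. For $0\le y<R$, the symbols of anchor $k-y$ are allowed with
$$-kE+[\,yE,\ (y+1)E+c\,).\tag{5}$$
By (4), this set lies in $P_k$, which proves (a).

For (b), let $g(y)$ be the number of symbols of $O_k$ at depth $y$. It is the total multiplicity of the offsets in $(y-a,y]$, so
$$g(y)-E=\begin{cases}0,&y\in[0,b)\cup[ma,R),\\ b,&y\in[ia+b,(i+1)a),\quad 0\le i\le m-1,\\ -(a-b),&y\in[ia,ia+b),\quad 1\le i\le m-1.\end{cases}$$
Let $s(y)=\sum_{y'<y}g(y')$. Apart from the two flat ends, $s(y)-yE$ alternately rises by $b$ for $a-b$ steps and falls by $a-b$ for $b$ steps. Hence
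$$yE\le s(y)\le yE+c\qquad(0\le y\le R).$$
Number the symbols of $O_k$ from $0$ to $Ma-1$ in order of depth, and match number $l$ to the parameter $-kE+l$. The symbols at depth $y$ receive the numbers $[s(y),s(y+1))\subseteq[yE,(y+1)E+c)$. By (5), all matched pairs are allowed. ∎

### D. The Rebalancing Algorithm

Let $\ell\le K$ be the least integer such that every arc of $\ell$ nodes contains at least $r$ survivors. Set
$$d=\lfloor\Delta/q\rfloor+1,\qquad w=\lceil\sqrt{\Delta r}\,\rceil,\qquad a=r-d,\qquad R=\min(K,\ell+2w).$$
Both $d$ and $w$ are $o(r)$. An arc of $x$ nodes contains $qx\pm\lceil x/r\rceil\Delta$ survivors, so $\ell/r\to\lambda$. Far enough along the sequence we therefore have $w\le r$ and $1\le a<R\le K$. Moreover,
$$(a/K,\ R/a)\to(\rho,\lambda).\tag{6}$$

Apply Theorem 2 over the field with $2^{\lceil\log_2(K+1)\rceil}$ elements, and take
$$T=nM\lceil\log_2(K+1)\rceil=O(Kr\log K).$$
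The code is applied $n$ times in parallel. Target segments have the integer size $T/q$.

**Algorithm 1.**

1. *Transmit.* Each combination of Theorem 2 is broadcast by one survivor that can compute it.
2. *Assign.* Partition the ring into $\lceil K/w\rceil$ arcs of at most $w$ nodes. For each such arc $B$, take the bits with anchor in the shifted arc $B-w$. Put as many as fit into the target segments that begin at survivors in $B$.
3. *Complete.* Broadcast the unassigned bits uncoded, and use them to fill the remaining room in the target segments. Each survivor keeps its $r$ target segments.

### E. Correctness and Communication Load

All $d$ nodes of $[k+1,k+1+d)$ originally store $O_k\cup O_{k+1}$. At least $qd-\Delta>0$ of them survive, so Step 1 can be carried out.

Each survivor $k$ holds $O_k$. After Step 1, a bit with anchor $u$ is therefore known to all survivors in $[u,u+R)$. A target segment beginning at $v\in B$ is stored inside $[v,v+\ell)$, and this arc lies in $[u,u+R)$ for every $u\in B-w$. So every bit assigned in Step 2 is available where it is needed. The bits of Step 3 are available everywhere. They fill the remaining room exactly, since the target segments have total size $KT$.

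For each $B$, Step 2 offers $|B|T$ bits to target segments of total size
$$|B\cap U|\,T/q\ \ge\ (|B|-\Delta/q)\,T.$$
The load is thus at most
$$K\big(1-\Gamma(a/K,R/a)\big)+\lceil K/w\rceil\,\Delta/q.$$
The last term is $O(K\sqrt{\Delta/r})=o(K)$. By (6) and Claim 1, this proves the upper bound in (1), with the segment size claimed in part 1.

## IV. Lower Bounds on the Rebalancing Load

Let the bits of the file $W$ be independent and uniform. Let $X$ be the entire broadcast, of length $LT$. In this section $X$ may be any function of $W$. Write $h(\cdot)=H(\cdot\mid X)$ and $\kappa=h(W)/(KT)$. Since $h(W)\ge KT-LT$,
$$L\ge K(1-\kappa).\tag{7}$$

Number the survivors by $\mathbb Z_n$ in ring order. Suppose that bit $x$ is held by the nodes of $I_x$, and is known after the broadcast to the nodes of $\hat I_x\supseteq I_x$. In this section, put $O_k=\{x:k\in I_x\}$ and $Z_k=\{x:k\in\hat I_x\}$. Then $h(Z_k\mid O_k)=0$.

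We use two standard tools. The first is Shearer's lemma [15], applied given $X$: if every bit of a set $S$ lies in at least $j$ of the subsets $S_k\subseteq S$, then $\sum_kh(S_k)\ge j\,h(S)$.

The second is a form of the acyclic subgraph bound. Say that a list of nodes *charges* $x$ if the first listed node of $\hat I_x$ belongs to $I_x$.

**Lemma 2.** *If a list of nodes meets every $\hat I_x$, then $h(W)$ is at most the number of charged bits.*

*Proof:* For the list $k_1,k_2,\dots$, the chain rule gives
$$h(W)=\sum_jh\big(Z_{k_j}\mid Z_{k_1},\dots,Z_{k_{j-1}}\big)\le\sum_j\Big|O_{k_j}\setminus\bigcup_{l<j}Z_{k_l}\Big|.$$
The right side counts the charged bits. ∎

### A. A Lower Bound for Cyclic Targets

**Theorem 3.** *Let $1\le a<R\le n$. Suppose that the initial holders of each of the $KT$ bits lie within an arc of $a$ nodes of $\mathbb Z_n$. Suppose also that after the broadcast each bit is known on some arc of $R$ nodes. Then*
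$$L\ge K\big(1-\Gamma(a/n,R/a)\big).$$

Extra side information does not harm decoding, so we may assume that each $I_x$ is an arc of exactly $a$ nodes. Let $J_x$ be the final arc of $R$ nodes. Call $x$ *far* if $I_x\cap J_x=\emptyset$, and *near* otherwise.

For a near bit, $I_x\cup J_x$ contains an arc of $R$ nodes that contains $I_x$. Replacing $J_x$ by that arc, we may write
$$J_x=[u_x,u_x+R),\qquad I_x=u_x+[e_x,e_x+a),\qquad 0\le e_x\le R-a.$$
For all bits take $\hat I_x=I_x\cup J_x$. Call a near bit *inner* if $0<e_x<R-a$. Let $\nu$ be the fraction of all bits that are inner. We will bound $\kappa$ in terms of $\nu$, using different bounds according to whether $\nu$ is large or small.

Recall that $R=ma+b$. For $1\le i\le m-1$ and $1\le\beta\le b$, define
$$G_i(\beta)=\sum_{x\text{ near}}\big|[e_x,e_x+a)\cap[ia,ia+\beta)\big|.$$

**Observation 1.** *If $m\ge2$ and $1\le\beta\le b$, then some $i$ satisfies $G_i(\beta)\le KT\nu\beta/(m-1)$.*

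Indeed, the intervals $[0,a)$ and $[R-a,R)$ miss all the windows $[ia,ia+\beta)$, so only inner bits contribute. Any $a$ consecutive integers contain at most $\beta$ points of these windows in total.

**Lemma 3.** *Let $\beta=0$, or let $m\ge2$ and $1\le\beta\le\min(b,n-R)$. Then*
$$\kappa\le B_\beta(\nu):=\frac1n\left(a+\frac{1-\nu}{2}(n-R-\beta)+\frac{\nu\beta}{m-1}\right),$$
*where the last term is omitted if $\beta=0$.*

*Proof:* For each $v\in\mathbb Z_n$, list the $n-R-\beta+1$ nodes outside $[v,v+R+\beta-1)$, in either increasing or decreasing ring order. Call these $2n$ lists *sweeps*. If $\beta\ge1$, append to each sweep the node $k=v+\beta-1+ia$, with $i$ from Observation 1.

The sweep meets $\hat I_x$ for every far bit, because $|\hat I_x|=R+a>R+\beta-1$. It misses a near bit only if $u_x\in[v,v+\beta)$. In that case $k-u_x\in[ia,ia+\beta)\subseteq[0,R)$, so the appended node lies in $J_x$. Lemma 2 therefore applies to each list. The appended node charges such a bit only if $k-u_x\in[e_x,e_x+a)$. Over all lists, the appended nodes make at most $2G_i(\beta)$ charges.

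Now count the sweeps that charge a given bit $x$. Exactly $2a$ sweeps start in $I_x$. Any other sweep that charges $x$ starts outside $\hat I_x$, and enters $\hat I_x$ through a node of $I_x$ within $n-R-\beta$ steps. There are three cases.

- If $x$ is inner, neither end of $J_x$ is in $I_x$, so there is no such sweep.
- If $x$ is near but not inner, only one end of $J_x$ is in $I_x$. There are at most $n-R-\beta$ such sweeps.
- If $x$ is far, then from each of the $n-R-a$ outside nodes, only one direction reaches $I_x$ before $J_x$. There are at most $n-R-a\le n-R-\beta$ such sweeps.

Summing Lemma 2 over the lists gives
$$2n\,h(W)\le KT\big(2a+(1-\nu)(n-R-\beta)\big)+2G_i(\beta),$$
without the last term if $\beta=0$. Observation 1 completes the proof. ∎

**Lemma 4.** *If $m\ge2$ and $n\ge R+b$, then*
$$(R+b)\,\kappa\le a+\frac{\nu b}{m-1}.$$

*Proof:* Let $F$ be the set of far bits. For $A\subseteq\mathbb Z_n$, let $V_A$ be the set of near bits with $u_x\in A$. Define
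$$f(l)=\sum_{v\in\mathbb Z_n}h\big(V_{[v,v+l)}\mid F\big),\qquad0\le l\le n.$$
Submodularity, applied to two arcs of length $l$ shifted by one, gives $2f(l)\ge f(l-1)+f(l+1)$. So $f$ is concave. With $\sigma=f(R)-f(R-1)$, we get
$$f(l)\le f(R)+\sigma(l-R)\qquad(0\le l\le n).\tag{8}$$

Take $i$ from Observation 1 with $\beta=b$, and write $G=G_i(b)$. Let $A_k=(k-R,k]$ and $Y_k=\{u:k-u\in[ia,ia+b)\}\subseteq A_k$. Node $k$ decodes $V_{A_k}$, and $O_k\subseteq F\cup V_{A_k}$. Therefore
$$h\big(V_{Y_k}\mid F,\,V_{A_k\setminus Y_k}\big)\le|O_k\cap V_{Y_k}|.\tag{9}$$
The right sides of (9) sum over $k$ to $G$.

The set $A_k\setminus Y_k$ consists of two arcs, of lengths $ia$ and $R-ia-b$. By (9), subadditivity and (8),
$$f(R)\le f(ia)+f(R-ia-b)+G\le2f(R)-\sigma(R+b)+G.$$
Thus $\sigma\le(f(R)+G)/(R+b)$.

Inequality (9) remains true if we condition on all near bits outside $V_{Y_k}$. Using (8) and $n\ge R+b$, we obtain
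$$f(n)\le f(n-b)+G\le f(R)+G+\sigma(n-R-b)\le\frac{n\,(f(R)+G)}{R+b}.$$
Since $f(n)=n\,h(W\mid F)$, this says that
$$(R+b)\,h(W\mid F)\le f(R)+G.\tag{10}$$

It remains to account for the far bits. Each lies in $R+a\ge R+b$ of the sets $Z_k$. The chain rule and Shearer's lemma give
$$aKT=\sum_k|O_k|\ge\sum_kh(Z_k)\ge\sum_kh(Z_k\cap F)+f(R)\ge(R+b)\,h(F)+f(R).$$
Combining this with (10) yields $(R+b)h(W)\le aKT+G$. Observation 1 completes the proof. ∎

*Proof of Theorem 3:* By (7), we must show that $\kappa\le\max(\gamma_1,\gamma_2)$, with $\gamma_1,\gamma_2$ as in (3). If $m=1$, then $\kappa\le B_0(\nu)\le B_0(0)=\gamma_1$.

Let $m\ge2$, and put $\nu_1=(m-1)/(m+1)$. Substitution gives $B_\beta(\nu_1)=\gamma_1$ for every $\beta$. If $\nu\ge\nu_1$, we are done because $B_0$ is nonincreasing. If $\nu<\nu_1$ and $n-R\le b$, we are done because $B_{n-R}$ is nondecreasing.

There remains the case $\nu<\nu_1$ and $n>R+b$. Put $\nu_2=1-2\gamma_2$. The identities $(m-1)a+b=R-a$ and $(m-1)(R+b)+2b=m(R-a+b)$ give
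$$a+\frac{\nu_2b}{m-1}=(R+b)\gamma_2,\qquad\text{and hence}\qquad B_b(\nu_2)=\gamma_2.$$
If $\nu\le\nu_2$, Lemma 4 gives $\kappa\le\gamma_2$. Otherwise $\nu_2<\nu<\nu_1$. Since $B_b$ is affine, $\kappa\le B_b(\nu)\le\max(\gamma_1,\gamma_2)$. ∎

*Proof of the lower bound in (1):* The surviving holders of a segment form an arc of $\mathbb Z_n$. Apply Theorem 3 with $R=r$, taking $a$ to be the largest number of surviving copies of a segment. Since $|a-qr|\le\Delta$, we eventually have $a<r$, and $(a/n,r/a)\to(\rho,\lambda)$. Continuity of $\Gamma$ finishes the proof. ∎

Theorems 2 and 3 also solve a related problem exactly at finite parameters. For its achievability, take the symbols of each anchor as one target segment.

**Corollary 1.** *Let $1\le a<R\le K$. Suppose a sender holding the whole file must turn a cyclic database with replication factor $a$ into one with factor $R$, on the same ring of $K$ nodes. The least load, over all segment sizes and schemes, is exactly $K(1-\Gamma(a/K,R/a))$.*

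### B. Arbitrary Targets (Proof of Theorem 1, Part 2)

**Theorem 4.** *For every removal, $L^*_{\rm any}\ge t$. If every segment has lost at least one copy, then also*
$$L^*_{\rm any}\ge\frac{K-r}{2}+\frac{rt}{2n}.$$

*Proof:* Let $I_x$ be the actual arc of surviving holders of $x$. Let $\hat I_x$ be its union with the target holders. Then $|\hat I_x|\ge r$ and $\sum_x|I_x|=\sum_k|O_k|=nrT$. Shearer's lemma gives
$$r\,h(W)\le\sum_kh(Z_k)\le nrT.$$
By (7), $L\ge K-n=t$.

For the second bound, apply Lemma 2 to the $2n$ lists that run once around the ring, from each starting node and in each direction. Since $|I_x|<r$, the set $\hat I_x$ has a node outside the arc $I_x$. Hence, from a starting node outside $\hat I_x$, at most one direction charges $x$. So $x$ is charged at most $2|I_x|+n-r$ times, and
$$2n\,h(W)\le2nrT+KT(n-r).$$
Substituting in (7) gives the bound. ∎

After division by $K$, the second bound tends to (2). This proves part 2 for $p\le1/2$. The first bound tends to $p=1-1/\lambda$. Together with (1) and Claim 1, it gives the remaining assertions. The proof of Theorem 1 is complete.

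## V. Numerical Comparisons

The table lists limits of the load divided by $K$ for well-spread removals. Uncoded transmission gives $1$ throughout. Giving every survivor the whole file costs at least $1-\rho$.

| Removed fraction $p$ | 0.10 | 0.25 | 0.50 | 0.55 | 0.60 | 2/3 | 0.70 |
|---|---|---|---|---|---|---|---|
| Code 1 alone, $\rho=0$ | 0.500 | 0.500 | 0.500† | 0.667 | 0.667 | 0.667† | 0.750 |
| Optimum, $\rho=0$ | 0.500 | 0.500 | 0.500 | 0.577 | 0.625 | 0.667 | 0.708 |
| Optimum, $\rho=0.3$ | 0.367 | 0.400 | 0.500 | 0.577 | 0.617 | 0.667 | 0.700 |

† The first row is $1-\gamma_1=1-1/\lceil\lambda\rceil$, which jumps immediately to the right of these points.

For $\rho=0$, Code 1 is no better asymptotically than rounding $\lambda$ up, and its load is a staircase in $p$. The banded Code 2 replaces this staircase by the continuous optimal curve.

## VI. Conclusion

We have found the asymptotically optimal load for restoring a cyclic database, in its original ring order, after a well-spread removal of a constant fraction of its nodes. Three questions remain open.

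- The lower bounds hold at finite parameters, but our scheme is shown to match them only when $\Delta=o(r)$. We have not determined the optimum for clustered removals or for bounded $r$.
- For $p>1/2$ and non-integer $\lambda$, we do not know in general whether a reordered or non-cyclic target lowers the load. Under the assumptions of Theorem 1, any gain is asymptotically at most a factor of $17/16$.
- The codes use generic coefficients from a field with more than $K$ elements. An explicit binary version of Code 2 would simplify the scheme.

## Appendix: Proof of Claim 1

On each strip $m<\lambda\le m+1$, both $\gamma_1$ and $\gamma_2$ are continuous. At an integer $\lambda=j\ge2$ we have $m=j-1$, and both equal $1/j$. As $\lambda\downarrow j$ we have $m=j$, so $\gamma_2\to1/j$ and $\gamma_1\to(1+\rho)/(j+1)$. The latter is at most $1/j$, because $\rho\le1/j$. Hence $\Gamma$ is continuous.

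Now let $\lambda>2$ and $\epsilon=\lambda-m\in(0,1]$. Expanding the definition gives
$$\frac1{\gamma_2}=\lambda+\frac{\epsilon(1-\epsilon)}{\lambda-1},\qquad\text{so}\qquad\frac1\lambda-\gamma_2\le\frac{\epsilon(1-\epsilon)}{\lambda^2(\lambda-1)}.$$
Since $\lambda-1\ge1+\epsilon$,
$$\frac{1-\Gamma}{1-1/\lambda}\le1+\frac{\epsilon(1-\epsilon)}{\lambda(\lambda-1)^2}\le1+\frac{\epsilon(1-\epsilon)}{2(1+\epsilon)^2}\le\frac{17}{16}.$$
The last step uses $(1+\epsilon)^2-8\epsilon(1-\epsilon)=(1-3\epsilon)^2\ge0$. ∎
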